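\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\clip}{clip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{A Short Regret Analysis for Linear Contextual Bandits\\ with Corrupted and Heavy-Tailed Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
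We revisit the regret bound of Tani and Futami for CR-Hvt-UCB, a one-pass linear bandit algorithm that tolerates adversarial corruption and noise with only a finite $(1+\epsilon)$-th moment. The existing proof splits the estimation error into several sums and imports three concentration bounds from the theory of adaptive Huber regression. We give a short, self-contained proof of the same theorem, for the same algorithm with the same constants. Each update is a noiseless step, which does not increase the error, plus a bounded perturbation. One scalar inequality controls the perturbation, and Markov's inequality is the only tail bound used. The proof also shows that a change to one weight reduces the corruption term from $\tO(dT^{\frac{1-\epsilon}{2(1+\epsilon)}}C)$ to $\tO(dC)$.
\end{abstract}

\section{Introduction}\label{sec:intro}
In a linear contextual bandit, a learner picks a feature vector $X_t\in\mathbb{R}^d$ in each of $T$ rounds and earns a reward with mean $\langle X_t,\theta^*\rangle$, where $\theta^*$ is unknown. Optimistic algorithms rest on a confidence ellipsoid for $\theta^*$ \citep{abbasi}. Two features of the feedback make such an ellipsoid harder to justify. \textbf{An adversary may alter the rewards}, by a total amount $C$. \textbf{The noise may have infinite variance}, with only its $(1+\epsilon)$-th moment bounded, by $\nu_t^{1+\epsilon}$.

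\citet{tani} handle both with CR-Hvt-UCB, which takes one online mirror descent (OMD) step on a Huber loss per round. Their main theorem bounds its regret by
\[
\tO\Bigl(dT^{\gamma}\sqrt{\textstyle\sum_{t=1}^T\nu_t^2}+dT^{\gamma}(1\vee C)\Bigr),
\qquad \gamma:=\frac{1-\epsilon}{2(1+\epsilon)}.
\]
The update takes one line to state, but its analysis runs through three papers: it uses an error decomposition of \citet{wang} and three concentration bounds of \citet{huang}. We show that none of these results is needed. Our contributions are the following.
\begin{itemize}
\item We prove the confidence bound (Lemma~\ref{lem:conf}) and the regret bound (Theorem~\ref{thm:main}) of \citet{tani} from first principles, with their assumptions and parameters. A scalar inequality with a two-case proof (Lemma~\ref{lem:scalar}) does the work of all three concentration bounds and accounts for the corruption as well.
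\item The proof reveals slack in the corruption weight. Removing it gives the corruption term $\tO(dC)$ for every $\epsilon\in(0,1]$ (Corollary~\ref{cor:dC}).
\end{itemize}
After reviewing earlier work in Section~\ref{sec:related}, we describe the model and the existing proof in Section~\ref{sec:setting}. The algorithm and results appear in Section~\ref{sec:method}, the idea of the proof in Section~\ref{sec:sketch}, and closing remarks in Section~\ref{sec:conclusion}. The two appendices contain the full proofs.

\section{Related Work}\label{sec:related}
We discuss first the analyses of this estimator, compared in Table~\ref{tab:compare}, and then the origins of the techniques we use.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|c|c}
\hline
Paper & Corruption & Tail bounds & Step size $\alpha$ & Radius constant\\ \hline
\citet{wang} & No & from \citet{huang} & $4$ & $107$\\ \hline
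\citet{tani} & Yes & from \citet{huang} & $8$ & $409$\\ \hline
This paper & Yes & Markov's inequality & any $\alpha\ge1$ & any $\ge42\sqrt\alpha$\\ \hline
\end{tabular}
\caption{Confidence bounds for the one-pass Huber estimator. The last column is the numerical factor in the radius~\eqref{eq:beta}.}
\label{tab:compare}
\end{table}

\citet{huang} bring adaptive Huber regression \citep{sun} to linear bandits with $(1+\epsilon)$-th moments, extending the finite-variance work of \citet{li}. The thresholds $\tau_t$ below are theirs, and the H\"older estimate in Lemma~\ref{lem:sums} is the calculation behind that choice. \citet{wang} replace the regression by one OMD step. They choose the scale $\sigma_t$ so that, inductively, the noiseless residual stays below half the threshold. We keep this induction, which also appears in the analysis of clipped stochastic gradient descent \citep{gorbunov}.

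\citet{tani} add to $\sigma_t$ an uncertainty weight of the kind used by \citet{he} for sub-Gaussian noise and by \citet{yu} for finite variance. Our passage from the confidence bound to the regret is the standard one and follows \citet{tani}.

Other recent work treats generalized linear models. \citet{zhenga,zhengb} extend the one-pass Huber estimator to this setting without corruption, and the later of these papers still works with the stability and gap sums described in Section~\ref{sec:limits}. \citet{kim} analyze OMD under corruption with a likelihood supermartingale, which requires exponential-family rewards. We know of no earlier proof of Theorem~\ref{thm:main} other than that of \citet{tani}.

Our argument combines three known ideas. The first is that the error of noiseless recursive least squares does not increase in the norm of its design matrix \citep{goodwin}. The second is the method of \citet{catoni}, who bounds an influence function by a logarithm so that its exponential moment is immediate. Versions for lower moments and for martingales appear in \citet{sun}, \citet{ramdas} and \citet{bhatt}. The third is to put the linear and quadratic noise terms of a clipped gradient method into one supermartingale, as \citet{nguyen} do. What we add is a Catoni-type inequality for the \emph{whole} one-step change of the squared error, allowing for both an off-center clipping interval and corruption.

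\section{Problem Setting and Challenges}\label{sec:setting}

\subsection{Problem Setting}
\textbf{Notation.} We write $[T]=\{1,\dots,T\}$, $a\vee b=\max\{a,b\}$, $\langle x,y\rangle_A=x^\top Ay$ and $\|x\|_A^2=\langle x,x\rangle_A$. The map $\clip$ is the projection of $\mathbb{R}$ onto $[-1,1]$. Fix $\epsilon\in(0,1]$ and put $p=1+\epsilon$, so that $\gamma p=1-p/2$. As in \citet{tani}, $\tO$ hides logarithmic factors and treats the norm bounds $L$ and $S$ as constants.

In round $t\in[T]$ the learner is shown a set $\mathcal X_t\subset\mathbb{R}^d$, plays $X_t\in\mathcal X_t$, and sees
\[
r_t=\langle X_t,\theta^*\rangle+\eta_t+c_t .
\]
The adversary may choose $c_t$ after seeing $X_t$ and the noise $\eta_t$, subject to $\sum_{t=1}^T|c_t|\le C$ for a constant $C$. Let $\F_t=\sigma(X_{1:t},\eta_{1:t-1},c_{1:t-1})$.

\begin{assumption}\label{ass:noise}
$\E[\eta_t\mid\F_t]=0$ and $\E[|\eta_t|^p\mid\F_t]\le\nu_t^p$, where $\nu_t>0$ is a constant or, more generally, is $\F_t$-measurable.
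\end{assumption}
\begin{assumption}\label{ass:norm}
Every available action has Euclidean norm at most $L$, and $\theta^*$ lies in the ball $\Theta=\{\theta:\|\theta\|_2\le S\}$, where $L,S>0$.
\end{assumption}
Both assumptions hold throughout, and the learner is given the upper bounds $C$ and $\nu_t$. Its regret is $\Reg(T)=\sum_{t=1}^T\max_{x\in\mathcal X_t}\langle x-X_t,\theta^*\rangle$.

\subsection{Limitations of the Existing Analysis}\label{sec:limits}
The existing proof introduces a noise-free Huber loss and bounds the squared error by a regularization term, a stability sum, a generalization-gap sum and a negative sum. The stability sum is then split into three pieces and the gap sum into four. Three of these seven pieces involve the corruption. Three others each need a concentration bound from \citet{huang}:
\begin{itemize}
\item a bound on the sum of the squared clipped noise (their Lemma~C.5);
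\item a bound on the number of rounds with large noise (their Eq.~(C.12));
\item a self-normalized bound for the clipped noise (their Lemma~C.2).
\end{itemize}
The remaining piece and the self-normalized bound leave sums of squared prediction errors, and the step size is tuned so that the negative sum cancels them. Our proof needs no auxiliary loss, no count of outliers, no self-normalized bound and no tuning of the step size.

\section{Method}\label{sec:method}
Section~\ref{sec:alg} recalls the algorithm and states its confidence bound. Section~\ref{sec:regret} states the regret bounds.

\subsection{The algorithm}\label{sec:alg}
Let $\lambda>0$, $\delta\in(0,\frac14)$, $\alpha=8$ and $\sigma_{\min}=1/\sqrt T$. Define\footnote{Lemma~4.4 of \citet{tani} has $4$ in place of $\alpha$ in $\kappa$. Our proof covers both versions, since it only needs $\kappa$ to be $\tO(d)$ and at least the displayed value. Likewise, all it needs of $\beta_0$ is $\beta_0\ge R$, so the reading of $0^0$ when $\epsilon=1$ does not matter. Statement numbers refer to the March 2026 arXiv version.}
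\begin{gather}
\iota=\log\frac{2T^2}{\delta},\qquad
\kappa=d\log\Bigl(1+\frac{L^2T}{\sigma_{\min}^2\lambda\alpha d}\Bigr),\qquad
\tau_0=\frac{\sqrt{2\kappa}\,(\log3T)^{\gamma}}{\iota^{1/p}},\notag\\
R=\sqrt{\lambda(2+4S^2)},\qquad b_t=\sqrt\alpha\,\tau_0t^\gamma,\qquad
\beta_t=409\,\iota\tau_0t^\gamma+R.\label{eq:beta}
\end{gather}
CR-Hvt-UCB starts from $\hat\theta_1=0$ and $V_0=\lambda I_d$. In round $t$ it plays
\[
X_t\in\argmax_{x\in\mathcal X_t}\bigl\{\langle x,\hat\theta_t\rangle+\beta_{t-1}\|x\|_{V_{t-1}^{-1}}\bigr\}.
\]
With $s_t=\|X_t\|_{V_{t-1}^{-1}}$, it then sets
\begin{gather}
\sigma_t=\max\Bigl\{\nu_t,\ \sigma_{\min},\ s_t\sqrt{2\beta_{t-1}/b_t},\ \kappa^{-1/4}\sqrt{Cs_t}\Bigr\},\label{eq:sigma}\\
x_t=\frac{X_t}{\sigma_t},\qquad
w_t=\frac{s_t}{\sqrt\alpha\,\sigma_t},\qquad
\tau_t=\tau_0t^\gamma\frac{\sqrt{1+w_t^2}}{w_t},\qquad
V_t=V_{t-1}+\frac{x_tx_t^\top}{\alpha}.\notag
\end{gather}
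Finally it takes an OMD step on the Huber loss, with threshold $\tau_t$, of the residual $(r_t-\langle X_t,\theta\rangle)/\sigma_t$. That loss has derivative $\tau_t\clip(\cdot/\tau_t)$, so the step is
\begin{equation}\label{eq:update}
\tilde\theta_{t+1}=\hat\theta_t+\clip\Bigl(\frac{r_t-\langle X_t,\hat\theta_t\rangle}{\sigma_t\tau_t}\Bigr)g_t,
\qquad
\hat\theta_{t+1}=\argmin_{\theta\in\Theta}\|\theta-\tilde\theta_{t+1}\|_{V_t},
\end{equation}
where $g_t=\tau_tV_t^{-1}x_t$. If $X_t=0$ the estimate does not move, and we read $1/\tau_t=0$ and $g_t=0$.

\begin{lemma}\label{lem:conf}
With probability at least $1-\delta$, we have $\|\hat\theta_{t+1}-\theta^*\|_{V_t}\le\beta_t$ for all $t\in[T]$.
\end{lemma}
This is Lemma~4.4 of \citet{tani}, with $\delta$ in place of $4\delta$. We prove it in Appendix~\ref{app:conf}.

\subsection{Regret guarantee}\label{sec:regret}
\begin{theorem}[\citealp{tani}, Theorem~4.5]\label{thm:main}
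Run CR-Hvt-UCB with $\lambda=d$ and $\delta=1/(8T)$. With probability at least $1-1/T$,
\begin{align}
\Reg(T)&\le 2LS+4\alpha\sqrt\kappa\,\beta_T\Bigl(\sqrt{1+\textstyle\sum_{t=1}^T\nu_t^2}+\frac{2\iota L\beta_1}{\sqrt\lambda}+C\Bigr)\label{eq:explicit}\\
&=\tO\Bigl(dT^{\frac{1-\epsilon}{2(1+\epsilon)}}\sqrt{\textstyle\sum_{t=1}^T\nu_t^2}+dT^{\frac{1-\epsilon}{2(1+\epsilon)}}(1\vee C)\Bigr).\notag
\end{align}
\end{theorem}
Appendix~\ref{app:main} derives this from Lemma~\ref{lem:conf}.

\begin{remark}
In our formulation $C$ and $\nu_t$ are arbitrary upper bounds. Taking them to be $\bar C$, a constant $\nu$, or both gives Corollaries~4.7, 4.8 and~4.10 of \citet{tani}, because $\gamma+\frac12=\frac1{1+\epsilon}$.
\end{remark}

\begin{remark}
The proof holds for any constant $\alpha\ge1$ and with $409$ replaced by any constant that is at least $42\sqrt\alpha$. It therefore also covers Lemma~1 and Theorem~1 of \citet{wang}, where $C=0$, $\alpha=4$ and the constant is $107$.
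\end{remark}

The last result concerns a slightly different algorithm and is not needed for Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:dC}
In the setting of Theorem~\ref{thm:main}, use $Ct^{-\gamma}$ instead of $C$ in~\eqref{eq:sigma}. With probability at least $1-1/T$,
\[
\Reg(T)=\tO\Bigl(dT^{\frac{1-\epsilon}{2(1+\epsilon)}}\sqrt{1+\textstyle\sum_{t=1}^T\nu_t^2}+dC\Bigr).
\]
\end{corollary}
Corruption thus costs no more here than it does under sub-Gaussian noise in \citet{he}. The proof is in Appendix~\ref{app:dC}.

\section{Proof Sketch}\label{sec:sketch}
Let $D_t=\|\hat\theta_{t+1}-\theta^*\|_{V_t}$. The argument of $\clip$ in~\eqref{eq:update} is a sum $v_t+y_t+z_t$ of the prediction error, the noise and the corruption, each in units of $\sigma_t\tau_t$. We compare the actual step with the noiseless step $v_tg_t$.

\paragraph{The noiseless step.} After the first round, this step does not increase the error. The actual step differs from it by $h_tg_t$, where $h_t=\clip(v_t+y_t+z_t)-v_t$ and $\|g_t\|_{V_t}\le b_t$. Fix a round $n$. As long as the confidence bound holds, expanding a square gives, for $2\le t\le n$,
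\[
D_t^2-D_{t-1}^2\le4b_n\beta_n\bigl(a_th_t+h_t^2/9\bigr),
\]
where $a_t$ and $v_t$ lie in $[-\frac12,\frac12]$ and are determined before the noise is drawn.

\paragraph{The perturbation.} The bracket is a bounded, $1$-Lipschitz function of $y_t+z_t$, and no clipping occurs near the origin. This is enough to bound it by
\[
\log\bigl(1+a_ty_t+8|y_t|^p\bigr)+|z_t|.
\]
The argument of the logarithm has conditional mean at most $1+8\tau_t^{-p}$. Both $\sum_t\tau_t^{-p}$ and $\sum_t|z_t|$ are at most $\iota$ on every sample path. Markov's inequality then gives $D_n^2\le D_1^2+40\iota b_n\beta_n\le\beta_n^2$, which continues the induction.

\section{Conclusion}\label{sec:conclusion}
The confidence bound of CR-Hvt-UCB follows from one expansion of a square and one scalar inequality. The saving comes from bounding each increment of the squared error as a whole, before summing over rounds. The same argument yields a corruption term of $\tO(dC)$ after a change of weight. It does not improve the dependence on $d$ in the leading term, and we have not treated nonlinear links.

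\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Bhatt et~al.(2022)]{bhatt}
S.~Bhatt, G.~Fang, P.~Li, and G.~Samorodnitsky. Catoni-style confidence sequences under infinite variance. arXiv:2208.03185, 2022.
\bibitem[Catoni(2012)]{catoni}
O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 48(4), 2012.
\bibitem[Goodwin and Sin(1984)]{goodwin}
G.~C. Goodwin and K.~S. Sin. \emph{Adaptive Filtering Prediction and Control}. Prentice-Hall, 1984.
\bibitem[Gorbunov et~al.(2020)]{gorbunov}
E.~Gorbunov, M.~Danilova, and A.~Gasnikov. Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. \emph{NeurIPS}, 2020.
\bibitem[He et~al.(2022)]{he}
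J.~He, D.~Zhou, T.~Zhang, and Q.~Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. \emph{NeurIPS}, 2022.
\bibitem[Huang et~al.(2023)]{huang}
J.~Huang, H.~Zhong, L.~Wang, and L.~F. Yang. Tackling heavy-tailed rewards in reinforcement learning with function approximation: minimax optimal and instance-dependent regret bounds. \emph{NeurIPS}, 2023.
\bibitem[Kim et~al.(2026)]{kim}
S.~Kim, J.~Lee, and S.-Y. Yun. A jointly efficient and near-optimal algorithm for heteroskedastic generalized linear bandits with adversarial corruptions. arXiv:2602.10971, 2026.
\bibitem[Li and Sun(2024)]{li}
X.~Li and Q.~Sun. Variance-aware decision making with linear function approximation under heavy-tailed rewards. \emph{TMLR}, 2024.
\bibitem[Nguyen et~al.(2023)]{nguyen}
T.~D. Nguyen, A.~Ene, and H.~L. Nguyen. Improved convergence in high probability of clipped gradient methods with heavy tails. arXiv:2304.01119, 2023.
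\bibitem[Sun et~al.(2020)]{sun}
Q.~Sun, W.-X. Zhou, and J.~Fan. Adaptive Huber regression. \emph{J. Amer. Statist. Assoc.}, 115(529), 2020.
\bibitem[Tani and Futami(2026)]{tani}
N.~Tani and F.~Futami. Robust and computationally efficient linear contextual bandits under adversarial corruption and heavy-tailed noise. \emph{UAI}, PMLR 337:6645--6676, 2026. arXiv:2603.15596.
\bibitem[Wang and Ramdas(2022)]{ramdas}
H.~Wang and A.~Ramdas. Catoni-style confidence sequences for heavy-tailed mean estimation. arXiv:2202.01250, 2022.
\bibitem[Wang et~al.(2025)]{wang}
J.~Wang, Y.-J. Zhang, P.~Zhao, and Z.-H. Zhou. Heavy-tailed linear bandits: Huber regression with one-pass update. \emph{ICML}, PMLR 267:65595--65617, 2025.
\bibitem[Yu et~al.(2025)]{yu}
Q.~Yu, E.~Baek, X.~Li, and Q.~Sun. Corruption-robust variance-aware algorithms for generalized linear bandits under heavy-tailed rewards. \emph{UAI}, PMLR 286:4826--4843, 2025.
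\bibitem[Zheng et~al.(2026a)]{zhenga}
T.~Zheng, T.~Wu, Z.-H. Zhou, and K.~Liu. Nonlinear bandit. arXiv:2607.07304, 2026.
\bibitem[Zheng et~al.(2026b)]{zhengb}
T.~Zheng, T.~Wu, Z.-H. Zhou, and K.~Liu. Derivative-relaxed generalized linear bandits. arXiv:2612.30368, 2026.
\end{thebibliography}

\appendix
\section{Analysis of the Confidence Bound}\label{app:conf}

\paragraph{Parameters.} The sequences $b_t$ and $\beta_t$ are nondecreasing. Since $409\ge42\sqrt\alpha$ and $\iota\ge\log3T\ge1$, we have for $t\ge1$
\begin{equation}\label{eq:consts}
\beta_t\ge R+42\iota b_t,\qquad \iota b_1\ge\sqrt\kappa .
\end{equation}
The Sherman--Morrison formula gives $\|x_t\|_{V_t^{-1}}^2=\alpha w_t^2/(1+w_t^2)=b_t^2/\tau_t^2$, which is at most $\alpha w_t^2=s_t^2/\sigma_t^2$. With the third entry of~\eqref{eq:sigma}, this yields
\begin{equation}\label{eq:basic}
\|g_t\|_{V_t}\le b_t,\qquad
\frac1{\sigma_t\tau_t}\le\frac{s_t}{\sigma_t^2b_t},\qquad
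\alpha w_t^2=\frac{s_t^2}{\sigma_t^2}\le\frac{b_t}{2\beta_{t-1}}.
\end{equation}
For $t\ge2$ we have $b_t\le2b_{t-1}\le2\beta_{t-1}$, and hence $\alpha w_t^2\le1$.

\paragraph{The update.} Recall that $D_t=\|\hat\theta_{t+1}-\theta^*\|_{V_t}$, and put
\begin{gather*}
v_t=\frac{\langle X_t,\theta^*-\hat\theta_t\rangle}{\sigma_t\tau_t},\qquad
y_t=\frac{\eta_t}{\sigma_t\tau_t},\qquad
z_t=\frac{c_t}{\sigma_t\tau_t},\\
m_t=\hat\theta_t+v_tg_t-\theta^*,\qquad
h_t=\clip(v_t+y_t+z_t)-v_t .
\end{gather*}
Then $\tilde\theta_{t+1}-\theta^*=m_t+h_tg_t$. Projection onto the convex set $\Theta$ does not increase the distance to $\theta^*\in\Theta$, so
\begin{equation}\label{eq:proj}
D_t\le\|\tilde\theta_{t+1}-\theta^*\|_{V_t}=\|m_t+h_tg_t\|_{V_t}.
\end{equation}
The quantities $\sigma_t,\tau_t,V_t,g_t,m_t$ and $D_{t-1}$ are $\F_t$-measurable. By Assumption~\ref{ass:noise} and $\sigma_t\ge\nu_t$,
\begin{equation}\label{eq:moments}
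\E[y_t\mid\F_t]=0,\qquad \E[|y_t|^p\mid\F_t]\le\tau_t^{-p}.
\end{equation}

\subsection{Key Lemmas}
All three lemmas are deterministic.

\begin{lemma}[Scalar inequality]\label{lem:scalar}
Let $|a|,|v|\le\frac12$, let $y,z\in\mathbb{R}$, and let $h=\clip(v+y+z)-v$. Then
\[
\exp\bigl(ah+h^2/9-|z|\bigr)\le1+ay+8|y|^p .
\]
\end{lemma}
\begin{proof}
We have $|h|\le\frac32$. On $[-\frac32,\frac32]$ the function $f(h)=ah+h^2/9$ is $1$-Lipschitz and at most $1$. Since $\clip$ is also $1$-Lipschitz, it suffices to treat $z=0$.

If $|y|\le\frac12$, then $h=y$ and $|f(h)|\le|y|$. Using $e^u\le1+u+u^2$ for $|u|\le1$,
\[
e^{f(h)}\le1+ay+y^2/9+y^2\le1+ay+8|y|^p .
\]
If $|y|>\frac12$, then $|y|^p\ge|y|/2$, so $1+ay+8|y|^p\ge1+\frac72|y|>\frac{11}4>e\ge e^{f(h)}$.
\end{proof}

\begin{lemma}[Noiseless step]\label{lem:step}
For $t\ge2$, we have $\|m_t\|_{V_t}\le D_{t-1}$ and $|v_t|\le D_{t-1}/(2\beta_{t-1})$.
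\end{lemma}
\begin{proof}
Let $u=\langle x_t,\theta^*-\hat\theta_t\rangle$, so that $v_tg_t=uV_t^{-1}x_t$. Expanding the square,
\[
\|m_t\|_{V_t}^2=\bigl(D_{t-1}^2+u^2/\alpha\bigr)-2u^2+u^2\|x_t\|_{V_t^{-1}}^2\le D_{t-1}^2,
\]
because $\alpha\ge1$ and $\|x_t\|^2_{V_t^{-1}}\le\alpha w_t^2\le1$. By Cauchy--Schwarz and~\eqref{eq:basic},
\[
|v_t|\le s_tD_{t-1}\cdot\frac{s_t}{\sigma_t^2b_t}\le\frac{D_{t-1}}{2\beta_{t-1}}.\qedhere
\]
\end{proof}

\begin{lemma}[Three sums]\label{lem:sums}
We have
\[
\textup{(i)}\ \sum_{t=1}^T\frac{w_t^2}{1+w_t^2}\le\kappa,\qquad
\textup{(ii)}\ \sum_{t=1}^T\tau_t^{-p}\le\iota,\qquad
\textup{(iii)}\ \sum_{t=1}^T|z_t|\le\iota .
\]
\end{lemma}
\begin{proof}
(i) This is the elliptical potential argument \citep{abbasi}. The $t$-th term is at most $\log(1+w_t^2)=\log(\det V_t/\det V_{t-1})$. By the AM--GM inequality for the eigenvalues of $V_T$, the sum is at most $d\log(\operatorname{tr}V_T/(\lambda d))$. This is at most $\kappa$, since $\|x_t\|_2\le L/\sigma_{\min}$.

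(ii) By $\gamma p=1-p/2$, H\"older's inequality, (i) and $\sum_{t\le T}1/t\le\log3T$,
\[
\sum_{t=1}^T\tau_t^{-p}
=\tau_0^{-p}\sum_{t=1}^T\Bigl(\frac{w_t^2}{1+w_t^2}\Bigr)^{p/2}\Bigl(\frac1t\Bigr)^{1-p/2}
\le\tau_0^{-p}\kappa^{p/2}(\log3T)^{1-p/2}=2^{-p/2}\iota .
\]

(iii) If $C=0$, every $z_t$ is zero. Otherwise, by~\eqref{eq:basic}, the last entry of~\eqref{eq:sigma} and~\eqref{eq:consts},
\[
|z_t|\le\frac{|c_t|\,s_t}{\sigma_t^2b_t}\le\frac{|c_t|\sqrt\kappa}{Cb_1}\le\frac{|c_t|}{C}\,\iota .
\]
Summing over $t$ gives the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:conf}}

\paragraph{Step 1: The good event.} For $2\le t\le n\le T$, let
\[
a_{n,t}=\frac{\langle m_t,g_t\rangle_{V_t}}{2b_n\beta_n}\,\mathbf 1\{D_{t-1}\le\beta_{t-1}\},
\qquad
M_n=\prod_{t=2}^n\bigl(1+a_{n,t}y_t+8|y_t|^p\bigr)e^{-8\tau_t^{-p}} .
\]
The coefficient $a_{n,t}$ is $\F_t$-measurable, and $|a_{n,t}|\le\frac12$ by Lemma~\ref{lem:step} and $\|g_t\|_{V_t}\le b_n$. The $t$-th factor of $M_n$ is therefore positive, by Lemma~\ref{lem:scalar}. By~\eqref{eq:moments}, its mean given $\F_t$ is at most $(1+8\tau_t^{-p})e^{-8\tau_t^{-p}}\le1$. The earlier factors are $\F_t$-measurable, so $\E M_n\le1$. By Markov's inequality and a union bound, with probability at least $1-Te^{-\iota}\ge1-\delta$,
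\[
\log M_n\le\iota\qquad\text{for all }2\le n\le T.
\]
On this event we prove $D_n\le\beta_n$ by induction on $n$.

\paragraph{Step 2: The first round.} We have $V_1\preceq(1+w_1^2)V_0$, and $w_1^2\le b_1/R$ by~\eqref{eq:basic}. As $\|\theta^*\|_{V_0}\le R$, it follows that $\|\hat\theta_1-\theta^*\|_{V_1}^2\le(1+b_1/R)R^2\le(R+b_1)^2$. The step from $\hat\theta_1$ to $\tilde\theta_2$ has $V_1$-norm at most $b_1$, so~\eqref{eq:proj} gives
\[
D_1\le R+2b_1\le\beta_1 .
\]

\paragraph{Step 3: The induction.} Let $n\ge2$, and suppose that $D_{t-1}\le\beta_{t-1}$ for $2\le t\le n$. For these $t$, Lemma~\ref{lem:step} gives $|v_t|\le\frac12$, and
\begin{align*}
D_t^2-D_{t-1}^2
&\le2\langle m_t,g_t\rangle_{V_t}h_t+b_t^2h_t^2
&&\text{by~\eqref{eq:proj} and Lemma~\ref{lem:step}}\\
&\le4b_n\beta_n\bigl(a_{n,t}h_t+h_t^2/9\bigr)
&&\text{since }b_t^2\le b_n\beta_n/42\\
&\le4b_n\beta_n\bigl(\log(1+a_{n,t}y_t+8|y_t|^p)+|z_t|\bigr)
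&&\text{by Lemma~\ref{lem:scalar}.}
\end{align*}
Summing over $t$ and applying Lemma~\ref{lem:sums},
\[
D_n^2\le D_1^2+4b_n\beta_n\Bigl(\log M_n+8\sum_{t=2}^n\tau_t^{-p}+\sum_{t=2}^n|z_t|\Bigr)\le D_1^2+40\iota b_n\beta_n .
\]
By Step~2, $D_1^2\le\beta_n(R+2b_1)$. Hence $D_n^2\le\beta_n(R+42\iota b_n)\le\beta_n^2$ by~\eqref{eq:consts}.\qed

\section{Regret Analysis}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We work on the event of Lemma~\ref{lem:conf}, which has probability at least $1-\delta\ge1-1/T$. The first round contributes at most $2LS$. For $t\ge2$ and $x\in\mathcal X_t$, the confidence bound and the choice of $X_t$ give
\[
\langle x,\theta^*\rangle
\le\langle x,\hat\theta_t\rangle+\beta_{t-1}\|x\|_{V_{t-1}^{-1}}
\le\langle X_t,\hat\theta_t\rangle+\beta_{t-1}s_t
\le\langle X_t,\theta^*\rangle+2\beta_{t-1}s_t .
\]
So round $t$ contributes at most $2\beta_{t-1}s_t$. We bound $s_t=\sqrt\alpha\,\sigma_tw_t$ according to which entry attains the maximum in~\eqref{eq:sigma}.
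\begin{enumerate}
\item If $\sigma_t$ is $\nu_t$ or $\sigma_{\min}$, then $s_t\le\sqrt{\alpha(\nu_t^2+1/T)}\,w_t$.
\item If $\sigma_t^2=2\beta_{t-1}s_t^2/b_t$, then $1=2\alpha w_t^2\beta_{t-1}/b_t\le2\alpha w_t^2\beta_1/b_1$, because $\beta_{t-1}\le t^\gamma\beta_1$. Multiplying by $s_t\le L/\sqrt\lambda$ and using $\iota b_1\ge\sqrt\kappa$ gives $s_t\le(2\iota L\beta_1/\sqrt\lambda)\,\alpha w_t^2/\sqrt\kappa$.
\item If $\sigma_t^2=Cs_t/\sqrt\kappa$, then $s_t^2=\alpha w_t^2\sigma_t^2$ gives $s_t=C\alpha w_t^2/\sqrt\kappa$.
\end{enumerate}
Since $w_t\le1$ for $t\ge2$, Lemma~\ref{lem:sums}(i) implies $\sum_{t=2}^Tw_t^2\le2\kappa$. We add the three cases, using Cauchy--Schwarz in the first:
\[
\sum_{t=2}^Ts_t\le\sqrt{2\alpha\kappa}\,\sqrt{1+\textstyle\sum_{t=1}^T\nu_t^2}
+2\alpha\sqrt\kappa\Bigl(\frac{2\iota L\beta_1}{\sqrt\lambda}+C\Bigr).
\]
Multiplying by $2\beta_T$ and using $\sqrt{2\alpha}\le2\alpha$ proves~\eqref{eq:explicit}. For $\lambda=d$ and $\delta=1/(8T)$ we have $\iota=\log(16T^3)$, $\kappa=\tO(d)$ and $\tau_0\le\sqrt{2\kappa}$. Thus $\beta_1=\tO(\sqrt d)$ and $\beta_T\le T^\gamma\beta_1$, which gives the stated order.\qed

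\subsection{Proof of Corollary~\ref{cor:dC}}\label{app:dC}
The last entry of~\eqref{eq:sigma} was used in only two places. The first is the inequality $s_t/(\sigma_t^2b_t)\le\sqrt\kappa/(Cb_1)$ in Lemma~\ref{lem:sums}(iii). It still holds when $\sigma_t^2\ge Ct^{-\gamma}s_t/\sqrt\kappa$, because $b_t=t^\gamma b_1$. Lemma~\ref{lem:conf} is therefore unchanged.

The second is case~3 above, which now reads $s_t=Ct^{-\gamma}\alpha w_t^2/\sqrt\kappa$. Since $\beta_{t-1}\le t^\gamma\beta_1$, the rounds in this case contribute at most
\[
\frac{2\alpha\beta_1C}{\sqrt\kappa}\sum_{t=2}^Tw_t^2\le4\alpha\sqrt\kappa\,\beta_1C=\tO(dC)
\]
to the regret. The other rounds are bounded as before.\qed

\end{document}
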